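# Entrywise Failure and Optimal Refinement of Constrained Likelihood Estimators in Mixed-data Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrices with binary, count and continuous variables are often completed by maximum likelihood, under either row-norm constraints on the factors or a nuclear norm constraint. Chen and Li (2022) bounded the entrywise errors of both estimators after a refinement step, and stated that the first needs no refinement. We construct incoherent, well-conditioned matrices of ranks two and one on which the respective estimators are entrywise inconsistent. In each example, the number of entries with a constant error has the largest order allowed by the known mean squared error bound. The first example disproves the statement above, and we find the exact order of the constraint margin that repairs it. The second shows that the slow rate of Davenport et al. (2014) is attained at rank one and survives singular value truncation. We then prove that a single refinement takes either estimator to the minimax entrywise rate.

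## 1 Introduction

Partially observed matrices of ratings, test responses and counts are commonly modeled by generalized latent factor models (GLFMs). Two standard estimators are the constrained joint maximum likelihood estimator (CJMLE; Chen, Li and Zhang, 2020) and the nuclear-norm-based estimator (NBE; Davenport et al., 2014). Consider an $n\times p$ matrix of fixed rank, with $n\ge p$ and sampling probability $\pi$, and put $d=p\pi$. The known bounds on the mean squared error (MSE) are of order $d^{-1}$ for the CJMLE and $d^{-1/2}$ for the NBE.

A small MSE does not guarantee that each entry is predicted well. Chen and Li (2022), henceforth CL, therefore proposed two refinement methods. Up to logarithms, their entrywise bounds for Method 1 are $\pi^{-1/2}d^{-1/2}$ starting from the CJMLE and $\pi^{-1/2}d^{-1/4}$ starting from the NBE. Method 2 removes the factor $\pi^{-1/2}$ by splitting the data. Their Remark 3 asserts that the CJMLE is a fixed point of Method 1, and hence entrywise optimal under dense sampling. Their Section 5 conjectures that the Method 1 bounds for these two estimators can be improved under uniform sampling.

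This paper shows that, in the worst case, the unrefined estimators fail, while the refined ones do better than these bounds.

1. The CJMLE can have a constant error on a fraction of order $d^{-1}$ of the entries. This happens with a feasible truth, even for fully observed normal data. To guarantee the optimal rate, the truth must satisfy the constraints with a margin of order $\sqrt{\log n/d}$, and such a margin suffices.
2. The NBE can have a constant error on a fraction of order $d^{-1/2}$ of the entries of a rank-one matrix. So can its best rank-one approximation.
3. Method 1 applied to the CJMLE, and Method 2 applied to either estimator, attain the minimax entrywise rate $\sqrt{\log n/d}$.

Throughout, $d$ grows at least like a small power of $n$. In this regime the third result proves the CJMLE half of the conjecture.

The closest earlier results are the following. The minimax lower bound of Davenport et al. (2014) is over a nuclear norm ball, and does not determine how their estimator behaves at bounded rank. Faster rates at low rank are known for other estimators (Klopp et al., 2015; Bhaskar and Javanmard, 2015). Chatterjee (2014) showed that an oversized constraint slows down the lasso. Our second example exploits similar slack, together with a bias caused by the non-linear link. Huang and Gu (2026) obtain rowwise errors of order $\sqrt{\log n/d}$ without data splitting, even for polylogarithmic $d$, using spectral initialization, refinement and gradient descent. That rate is thus already known to be attainable. Our upper bounds show that one refinement reaches it from the two constrained estimators, although the root MSE of the NBE is polynomially larger.

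Section 2 sets up the problem, Section 3 gives the examples, Section 4 states the results, and Section 5 discusses what remains open. All proofs are in the supplement.

## 2 Mixed-data Matrix Completion

### 2.1 Notation

The spectral, Frobenius, nuclear and entrywise maximum norms are $\|\cdot\|_2$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$. The largest Euclidean row norm is $\|\cdot\|_{2\to\infty}$, and $\circ$ is the entrywise product. The letter $i$ always indexes a row and $j$ a column. "With high probability" (w.h.p.) means with probability tending to one. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ do not depend on $n,p,\pi$. We write
$$d=p\pi,\qquad \epsilon=\sqrt{\log n/d}.$$

### 2.2 Problem Setup

The responses $y_{ij}$ are independent, with densities $\exp[\{y m^*_{ij}-b_j(m^*_{ij})\}/\phi_j+c_j(y,\phi_j)]$. The signal $M^*=\Theta^*A^{*T}$ has rank $r$, and its factors have rows $\theta_i^*,a_j^*\in\mathbb R^r$. We observe $y_{ij}$ when $\omega_{ij}=1$. As in CL, the objective is
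$$\ell(M)=\sum_{i,j}\omega_{ij}\{y_{ij}m_{ij}-b_j(m_{ij})\}.$$
The MSE of $\hat M$ is $\|\hat M-M^*\|_F^2/(np)$.

### 2.3 Estimators and Their Refinement

A **CJMLE** is $\hat M=\hat\Theta\hat A^T$, where $(\hat\Theta,\hat A)\in\mathbb R^{n\times r}\times\mathbb R^{p\times r}$ maximizes $\ell(\Theta A^T)$ subject to $\|\Theta\|_{2\to\infty}\le C$ and $\|A\|_{2\to\infty}\le C$. An **NBE** maximizes $\ell(M)$ subject to $\|M\|_{\max}\le\rho'$ and $\|M\|_*\le\rho'\sqrt{rnp}$. The constants $C$ and $\rho'$ are fixed. Our results hold for every maximizer.

**Method 1** refines $\hat M$ in four steps and returns $\tilde M=\tilde\Theta\tilde A^T$.

1. Form the matrix $\hat V_r$ of the leading $r$ right singular vectors of $\hat M$.
2. Project each row of $\hat V_r$ onto the ball of radius $C_2$, giving $\hat A$.
3. Maximize $\ell(\Theta\hat A^T)$ over all $\Theta$, giving $\tilde\Theta$.
4. Maximize $\ell(\tilde\Theta A^T)$ over all $A$, giving $\tilde A$.

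**Method 2** divides the rows into two sets by fair coin tosses. It computes the initial estimate and Steps 1–2 on one set, and Steps 3–4 on the other. It then exchanges their roles.

## 3 Two Examples of Entrywise Inconsistency

### 3.1 An Example for the CJMLE

**Example 1.** Let $r=2$, $t\ge0$, and let $s$ be an integer with $1\le s\le\lceil1/\pi\rceil$. Put $C_0=C-t/\sqrt d$ and $\varphi=d^{-1/4}$. Divide the rows into three groups of nearly equal size, with factors
$$\theta_+=C_0(\cos\varphi,\sin\varphi),\qquad \theta_-=C_0(\cos\varphi,-\sin\varphi),\qquad \theta_0=C_0(0,1).$$
Give $s$ *special* columns the loading $C_0(0,1)$. Divide the rest nearly equally into *boundary* columns with loading $C_0(1,0)$ and *interior* columns with loading $C_0(0,1/2)$. The variable types are arbitrary.

Noise pushes many rows in the first two groups against the constraint. Shrinking the second coordinate of every row factor, and enlarging that of every loading, leaves the product unchanged. It gives these rows extra room of order $\varphi^2=d^{-1/2}$, which is their noise level. The resulting gain in likelihood outweighs the cost of fitting the special columns incorrectly.

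### 3.2 An Example for the NBE

Fix $q,\beta\in(0,1)$ with $(1-\beta)q\ge1/2$. For $y\in\{0,1\}$ let $x_y=\operatorname{logit}\{q+\beta(y-q)\}$, and put
$$\bar x=(1-q)x_0+qx_1,\qquad h=x_1-x_0,\qquad \tau=\sqrt{q(1-q)},\qquad \eta=\bar x-\operatorname{logit}q.$$
The logit is strictly convex on $[1/2,1)$, so $\eta>0$.

**Example 2.** Let $r=1$, and let $\mathcal J$ be a set of
$$s=\Big\lfloor\Big(1-\frac1{\log n}\Big)\frac{\rho'}{2h\tau}\,\frac p{\sqrt d}\Big\rfloor$$
binary columns with $m^*_{ij}=\operatorname{logit}q$. In all other columns, let $m^*_{ij}=-\rho'/2$ and $\operatorname{Var}(y_{ij})\le v$.

The truth uses half of the nuclear norm budget. When $v$ is small, the NBE spends the other half on the noise in $\mathcal J$, fitting roughly $x_y$ to an observed response $y$. It fills the missing entries of these columns with values averaging roughly $\bar x$, which is wrong by $\eta$.

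**Theorem 1 (informal version of Theorems 2–4).** *Under the conditions of Section 4, the worst-case errors have the following orders.*

| | MSE | Fraction of entries with constant error | Max-norm error | Max-norm error after refinement |
|---|---|---|---|---|
| CJMLE | $d^{-1}$ | $d^{-1}$ | $1$ | $\epsilon$ (Method 1 or 2) |
| NBE, binary data | $d^{-1/2}$ | $d^{-1/2}$ | $1$ | $\epsilon$ (Method 2) |

## 4 Theoretical Results

### 4.1 Assumptions

The following assumptions apply to all results.

**Assumption 1.** The rank $r$ is fixed, $p\le n$, and $d\ge n^\gamma$ for a fixed $\gamma>0$. The $\omega_{ij}$ are independent Bernoulli($\pi$) variables, independent of the responses.

**Assumption 2.** Each variable is Poisson, binomial with a bounded number of trials, or normal with variance in a fixed compact subset of $(0,\infty)$.

**Assumption 3.** The rows of $\Theta^*$ and $A^*$ are bounded, and $\sigma_r(M^*)\gtrsim\sqrt{np}$. Also $C_2\ge\|V_r^*\|_{2\to\infty}$, where $V_r^*$ holds the right singular vectors of $M^*$.

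CL impose polynomial growth of $d$ in their binomial and Poisson corollaries (R5B). At fixed rank, our conditions on $M^*$ are their conditions R3–R4. They imply $\sigma_r(\Theta^*)\gtrsim\sqrt n$ and $\sigma_r(A^*)\gtrsim\sqrt p$. Both examples satisfy them in the parameter ranges below.

### 4.2 Error analysis without refinement

**Theorem 2.** *There are constants $c,\kappa,\kappa'>0$ with the following properties.*

*(a) In Example 1 with $0\le t\le c\sqrt{\log n}$, w.h.p. every CJMLE has at least $cns$ entries with*
$$|\hat m_{ij}-m^*_{ij}|\ \ge\ c\min\Big\{1,\frac{\exp(-\kappa t^2)}{s\pi}\Big\}.$$
*Moreover, $\exp(-\kappa t^2)\ge d^{-1/4}$ throughout this range of $t$.*

*(b) For any fixed $r$, if $\|\Theta^*\|_{2\to\infty},\|A^*\|_{2\to\infty}\le C-\kappa'\epsilon$, then w.h.p. every CJMLE satisfies $\|\hat M-M^*\|_{\max}\lesssim\epsilon$.*

**Remark 1.** Take $t$ fixed and $s=\lceil1/\pi\rceil$. A fraction of order $1/d$ of the entries then have a constant error. By Markov's inequality, an MSE of order $1/d$ allows no more.

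For $n=p$, $\pi=1$ and standard normal noise, conditions R1–R7 of CL all hold and the true factors are feasible. Their assertion about the unrefined CJMLE is therefore false without a further condition. Part (b) supplies one, and the constant margin in their simulations meets it. Part (a) shows that its order cannot be reduced. If $\pi$ decays polynomially, taking $s=1$ gives inconsistency even when the margin is a small multiple of $\epsilon$.

**Theorem 3.** *There is $\xi=\xi(q,\beta)>0$ for which the following holds in Example 2. Suppose*
$$\rho'\ge x_1,\qquad v\le(1-\beta)^2\tau^2,\qquad vp/n\le\xi^2.\tag{1}$$
*Then w.h.p. every NBE satisfies*
$$\frac1{ns}\sum_i\sum_{j\in\mathcal J}(\hat m_{ij}-m^*_{ij})\ge\frac\eta2.\tag{2}$$
*Consequently, a fraction $\gtrsim d^{-1/2}$ of all entries have error at least $\eta/4$, and the MSE is $\gtrsim d^{-1/2}$. The same conclusions hold for the best rank-one approximation of $\hat M$. If $\pi\le1/2$, the average error of $\hat M$ over the missing entries in $\mathcal J$ is also at least $\eta/2$.*

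**Corollary 1.** *For suitable fixed $q,\beta$, the conclusions of Theorem 3 hold in each of these settings.*

1. *All variables are binary, $n\ge p$, and $\rho'$ exceeds an absolute constant.*
2. *All variables are binary, $\rho'>0$ is arbitrary, and $n/p$ exceeds a constant depending on $\rho'$.*
3. *Both $\rho'>0$ and $n\ge p$ are arbitrary, and the variables outside $\mathcal J$ are normal with a sufficiently small fixed variance.*

**Remark 2.** For binary logistic data with a feasible truth, Theorem 1 of Davenport et al. (2014) gives MSE $\lesssim d^{-1/2}$ w.h.p. By Corollary 1, neither exact low rank, incoherence, nor truncation to the true rank improves this order in general. The NBE bounds of CL thus cannot be improved by inserting a better worst-case Frobenius rate into their theorems.

### 4.3 Error analysis with refinement

**Theorem 4.** *For the CJMLE, assume only that $\|\Theta^*\|_{2\to\infty},\|A^*\|_{2\to\infty}\le C$. For the NBE, assume $\|M^*\|_{\max}\le\rho$ for a fixed $\rho<\rho'$. In each case below, w.h.p. Steps 3–4 have unique solutions and the stated bound holds.*

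*(a) Method 1 applied to the CJMLE gives $\|\tilde M-M^*\|_{\max}\lesssim\epsilon$.*

*(b) Method 2 applied to either estimator gives $\|\tilde M-M^*\|_{\max}\lesssim\epsilon$.*

*(c) Method 1 applied to the NBE gives $\|\tilde M-M^*\|_{\max}\lesssim\pi^{-1}d^{-1/2}\log n$, provided this quantity tends to zero.*

**Remark 3.** Up to logarithms, the NBE bounds in (b) and (c) are the squares of those in CL. Refinement depends on the mean *absolute* error of the initial loadings. For the NBE this is $O(d^{-1/2})$, even when the root MSE has order $d^{-1/4}$.

**Remark 4.** The rate $\epsilon$ is minimax by a standard argument. Start from a signal satisfying the constraints with a constant margin. Form $n$ alternatives by moving one $\theta_i^*$ a distance $c\epsilon$. They are separated by $\gtrsim c\epsilon$ in max norm, and their pairwise Kullback–Leibler divergences are $O(c^2\log n)$. Fano's inequality applies for small $c$.

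## 5 Discussions

Without further assumptions, both estimators need refinement for entrywise consistency, and one refinement gives the optimal rate. We have not settled whether Method 1 applied to the NBE attains the rate $\epsilon$ under sparse sampling. Our proof of Theorem 4(a) also uses the polynomial growth of $d$, so the polylogarithmic case needs another argument.

# Supplement Material

Write $z_{ij}=y_{ij}-b_j'(m^*_{ij})$, $W=(\omega_{ij}z_{ij})=\nabla\ell(M^*)$, $\Omega=(\omega_{ij})$, $\Omega_0=(\omega_{ij}-\pi)$ and $\Delta=\hat M-M^*$. The $z_{ij}$ are uniformly sub-exponential, with variances bounded away from zero. On bounded intervals, $b_j''\asymp1$ and $|b_j'''|\lesssim1$. Random inequalities below hold w.h.p.

## A Preliminary lemmas

**Lemma 1.** *Let $X$ have independent centered entries with $|X_{ij}|\lesssim1+|z_{ij}|$ and $\mathbb EX_{ij}^2\lesssim\pi$. Put $\varsigma=\max_j(\sum_i\mathbb EX_{ij}^2)^{1/2}+\max_i(\sum_j\mathbb EX_{ij}^2)^{1/2}$. Then*
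$$\|X\|_2\le\varsigma+o(\sqrt{n\pi})\lesssim\sqrt{n\pi}.$$

*Proof.* For independent centered entries bounded by $B$, Theorem 4.9 of Latała, van Handel and Youssef (2018) implies
$$(\mathbb E\|X\|_2^{2k})^{1/(2k)}\le(np)^{1/(2k)}\{\varsigma+O(B\sqrt k)\}$$
for every positive integer $k$. Truncate the entries at $\log^2n$ and recenter. W.h.p. the truncation changes no entry, and the recentering is smaller than any power of $1/n$. Take $k=\lceil\log^2n\rceil$ and apply Markov's inequality. ∎

Let $K_{ij}=\omega_{ij}(1+|z_{ij}|)$. For a vector $w$ with one coordinate for each row and one for each column, define
$$(Tw)_i=\frac1{p\pi}\sum_jK_{ij}w_j,\qquad (Tw)_j=\frac1{n\pi}\sum_iK_{ij}w_i,\qquad |w|^2=\frac1n\sum_iw_i^2+\frac1p\sum_jw_j^2.$$
For deterministic bounded $w\ge0$, Bernstein's inequality gives
$$\max_i(Tw)_i\lesssim\frac1p\sum_jw_j+\epsilon,\qquad \max_j(Tw)_j\lesssim\frac1n\sum_iw_i+\epsilon.\tag{3}$$
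The failure probability can be made any fixed power of $1/n$. In particular, $\|T\mathbf 1\|_\infty\lesssim1$.

For candidate factors, put $e_i=\|\theta_i-\theta_i^*\|$, $e_j=\|a_j-a_j^*\|$ and $\bar e=p^{-1}\sum_je_j$. The row score is
$$S_i(\theta;A)=\sum_j\omega_{ij}\{y_{ij}-b_j'(a_j^T\theta)\}a_j,$$
and the column score $S_j(a;\Theta)$ is defined likewise.

**Lemma 2.** *Uniformly over $i$, bounded $\theta$, and $A$ with bounded rows,*
$$S_i(\theta;A)=p\pi\{-\mathcal I(\theta-\theta_i^*)+\zeta\},\qquad \|\zeta\|\lesssim\epsilon+(Te)_i,$$
*for a symmetric matrix $\mathcal I$ with positive eigenvalues of order one. The same holds for $S_j$, with $n\pi$ in place of $p\pi$.*

*Proof.* The $j$th summand is Lipschitz in $a_j$ with constant $O(K_{ij})$. Replacing $A$ by $A^*$ therefore changes the score by $O(p\pi(Te)_i)$. Bernstein's inequality gives, for all $i$,
$$\|S_i(\theta_i^*;A^*)\|\lesssim p\pi\epsilon,\qquad \frac1{p\pi}\sum_j\omega_{ij}a_j^*a_j^{*T}=\frac{A^{*T}A^*}p+O(\epsilon).$$
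Integrate the derivative of $S_i(\cdot;A^*)$ from $\theta_i^*$ to $\theta$. The proof for columns is identical. ∎

**Lemma 3.** *Let $A$ have bounded rows. It may depend on the data.*

*(a) Suppose $\delta=\epsilon+\max_i(Te)_i=o(1)$. Then Steps 3–4 started from $A$ have unique solutions, and*
$$\|\tilde\Theta-\Theta^*\|_{2\to\infty}+\|\tilde A-A^*\|_{2\to\infty}+\|\tilde M-M^*\|_{\max}\lesssim\delta.$$
*Replacing $A$ by $AQ$, with $Q$ invertible, does not change $\tilde M$.*

*(b) Suppose $\bar e=o(1)$, and $A$ has the same column space as $\hat V_r$. Then Step 2 returns $A'Q$, where $Q$ is invertible and $\|a_j'-a_j^*\|\lesssim e_j+\bar e$.*

*Proof.* (a) By Lemma 2, $(\theta-\theta_i^*)^TS_i(\theta;A)<0$ on a sphere about $\theta_i^*$ whose radius is a large multiple of $\delta$. By concavity, maximizers exist and all lie inside this sphere. Since $b_j''>0$, two distinct maximizers would make the objective constant on the whole line through them. So the maximizer is unique. As $\|T\mathbf1\|_\infty\lesssim1$, the same argument applies to Step 4. Invariance under $Q$ is a change of variables.

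(b) Let $F=(A^TA/p)^{-1/2}$ and $F^*=(A^{*T}A^*/p)^{-1/2}$, so that $\|F-F^*\|_2\lesssim\bar e$. Up to a common rotation, the rows of $\sqrt p\,\hat V_r$ are $Fa_j$. Let $\Pi$ be the projection onto the ball of radius $\sqrt p\,C_2$. It is a contraction, and it fixes $F^*a_j^*$ by Assumption 3. Hence $a_j'=(F^*)^{-1}\Pi(Fa_j)$ has the stated property. ∎

## B Proof of Theorem 2

### B.1 Rowwise analysis of the CJMLE

Let $\mathcal B\subset\mathbb R^r$ be the ball of radius $C$. For invertible $G$, define
$$u_i(G)=\operatorname{dist}(\theta_i^*,G^T\mathcal B),\qquad u_j(G)=\operatorname{dist}(a_j^*,G^{-1}\mathcal B).$$

**Lemma 4.** *Suppose the true factors are feasible. For every CJMLE there is $G$ with $\|G\|_2,\|G^{-1}\|_2\lesssim1$ such that the errors $e$ of $\bar\Theta=\hat\Theta G$ and $\bar A=\hat AG^{-T}$ satisfy*
$$|e|\lesssim d^{-1/2},\qquad \|Te\|_\infty\lesssim\epsilon,\qquad u(G)\le e\lesssim u(G)+\epsilon\quad\text{coordinatewise}.$$

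*Proof.* From $\ell(\hat M)\ge\ell(M^*)$, Lemma 1 and $\operatorname{rank}\Delta\le2r$,
$$\|\Omega\circ\Delta\|_F^2\lesssim\langle W,\Delta\rangle\lesssim\sqrt{n\pi}\|\Delta\|_F.$$
The entries of $\Delta$ are bounded, and $\Delta\circ\Delta$ has rank at most $4r^2$. So
$$\pi\|\Delta\|_F^2-\|\Omega\circ\Delta\|_F^2=-\langle\Omega_0,\Delta\circ\Delta\rangle\lesssim\sqrt{n\pi}\|\Delta\|_F.$$
This recovers the known bound $\|\Delta\|_F^2\lesssim np/d$.

Take $G=\hat A^TA^*(A^{*T}A^*)^{-1}$, which is bounded. Then $\bar\Theta-\Theta^*=\Delta A^*(A^{*T}A^*)^{-1}$ has squared Frobenius norm $O(n/d)$. Thus $\sigma_r(\bar\Theta)\gtrsim\sqrt n$, and $\|G^{-1}\|_2\lesssim1$ because $\|\hat\Theta\|_2\lesssim\sqrt n$. The identity $\bar\Theta(\bar A-A^*)^T=\Delta-(\bar\Theta-\Theta^*)A^{*T}$ gives $\|\bar A-A^*\|_F^2\lesssim p/d$. Hence $|e|\lesssim d^{-1/2}$.

The vector $\bar\theta_i$ maximizes the row objective over $G^T\mathcal B$, given $\bar A$. In particular $u_i\le e_i$. If $\theta^\circ$ is the point of $G^T\mathcal B$ nearest to $\theta_i^*$, optimality gives $S_i(\bar\theta_i;\bar A)^T(\bar\theta_i-\theta^\circ)\ge0$. By Lemma 2, $e_i^2\lesssim e_iu_i+\|\zeta\|(e_i+u_i)$. The same argument applies to columns, so
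$$u\le e\lesssim u+\epsilon+Te.\tag{4}$$

On the set where $G$ and $G^{-1}$ are bounded, $u(G)$ is bounded and Lipschitz in the maximum norm. Apply (3) on an $n^{-1}$-net of this set, which has $n^{O(1)}$ points. We obtain $\|Tu(G)\|_\infty\lesssim|u(G)|+\epsilon$ uniformly in $G$. For our $G$, this is $O(\epsilon)$. Applying $T$ repeatedly to (4) now gives $Te\lesssim\epsilon+T^ke$ for each fixed $k$.

Write $T_0=T-\mathbb ET$. For all $w$ we have $\|(\mathbb ET)w\|_\infty\lesssim|w|$ and $\|w\|_\infty\le\sqrt n|w|$. Lemma 1 for $K-\mathbb EK$ gives $|T_0w|\lesssim d^{-1/2}|w|$. The identity
$$T^k=T_0^k+\sum_{l=0}^{k-1}T^{k-1-l}(\mathbb ET)T_0^l$$
therefore yields $\|T^ke\|_\infty\lesssim(\sqrt n\,d^{-k/2}+1)|e|$. Take $k=\lceil1/\gamma\rceil$ to get $\|Te\|_\infty\lesssim\epsilon$, and substitute in (4). ∎

### B.2 Proof of part (a)

Constants in this proof do not depend on $s$ or on $t\le\sqrt{\log n}$. Apply Lemma 4. The vector $u$ is constant on each group of rows or columns, and $|u|\lesssim d^{-1/2}$. Every group except the special columns contains a constant fraction of the rows or columns. Hence
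$$e_i\lesssim\epsilon\ \text{ for all rows},\qquad e_j\lesssim\epsilon\ \text{ for all non-special columns}.\tag{5}$$
Let $u_\star$ be the common value of $u_j$ on the special columns. We bound it from below.

*Step 1: a balance identity.* Put $\Gamma=\nabla\ell(\hat M)$. Each $\hat\theta_i$ and $\hat a_j$ is optimal over $\mathcal B$. So there are multipliers $\nu_i,\nu_j\ge0$, vanishing at inactive constraints, with
$$\Gamma\hat A=\operatorname{diag}(\nu_i)\hat\Theta,\qquad \Gamma^T\hat\Theta=\operatorname{diag}(\nu_j)\hat A.$$
Computing $\hat\Theta^T\Gamma\hat A$ in two ways gives $\sum_i\nu_i\hat\theta_i\hat\theta_i^T=\sum_j\nu_j\hat a_j\hat a_j^T$. Multiply by $G^{-1}$ on the left and $G^{-T}$ on the right, and take the $(2,2)$ entry:
$$\sum_i\nu_i(\psi^T\bar\theta_i)^2=\sum_j\nu_j\bar a_{j2}^2.\tag{6}$$
Here $\psi$ is the second column of $(G^TG)^{-1}$, so $\|\psi\|\lesssim1$ and $\psi_2\gtrsim1$.

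*Step 2: many row multipliers are large.* For a row in either of the groups $\theta_\pm$,
$$C^2\nu_i=\sum_jW_{ij}\hat m_{ij}+\sum_j\omega_{ij}\{b_j'(m^*_{ij})-b_j'(\hat m_{ij})\}\hat m_{ij}.\tag{7}$$
With $Z_i=\sum_jW_{ij}m^*_{ij}$, the first sum equals
$$Z_i+(\bar\theta_i-\theta_i^*)^TS_i(\theta_i^*;A^*)+\{W(\bar A-A^*)\}_{i\cdot}\bar\theta_i.$$
The middle term is $O(d\epsilon^2)=O(\log n)$. Since $\|W(\bar A-A^*)\|_F^2\lesssim n\pi\cdot p/d=n$, the last term exceeds $\sqrt d$ in absolute value for only $O(n/d)$ rows.

For the second sum in (7), note that every row has $O(d)$ observations, and consider the three types of columns.

- On a boundary column, $0<\hat m_{ij}\le C^2$ by (5) and the constraints, while $C^2-m^*_{ij}\lesssim(1+t)/\sqrt d$. As $b_j'$ is increasing, these columns contribute at least $-O((1+t)\sqrt d)$.
- On an interior column, $|\Delta_{ij}|\lesssim\epsilon$ and $|\hat m_{ij}|\lesssim\varphi$. These columns contribute $O(d\epsilon\varphi)=o(\sqrt d)$.
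- Since $s\pi\le2$, every row has $O(\log n)$ observed special entries, each contributing $O(1)$.

Thus, for a constant $\kappa_1$, we have $C^2\nu_i\ge Z_i-\kappa_1(1+t)\sqrt d$ for all but $O(n/d)$ of these rows.

Each $Z_i$ is a sum of independent centered terms, with total variance $\asymp d$ and total third absolute moment $O(d)$. By the Berry–Esseen theorem, there are constants $c_1,\kappa>0$ with
$$\mathbb P\{Z_i\ge(\kappa_1+1)(1+t)\sqrt d\}\ge c_1\exp(-\kappa t^2)-O(d^{-1/2}).$$
Choose $c$ so that $\exp(-\kappa t^2)\ge d^{-1/4}$ for $t\le c\sqrt{\log n}$. The $Z_i$ are independent, and $n/d=o(nd^{-1/4})$. So by Chebyshev's inequality, each of the two groups contains $\gtrsim n\exp(-\kappa t^2)$ rows with $\nu_i\gtrsim\sqrt d$.

We have $\psi^T(\theta_+-\theta_-)=2C_0\psi_2\sin\varphi\gtrsim\varphi$, and $\epsilon=o(\varphi)$. By (5), $|\psi^T\bar\theta_i|\gtrsim\varphi$ throughout at least one of the two groups. The left side of (6) is therefore $\gtrsim n\exp(-\kappa t^2)$.

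*Step 3: only special columns can balance them.* We may assume that $u_\star$ is below a small constant, since otherwise (8) below holds already. An interior loading is half of a special loading. So every interior column has $\|\hat a_j\|=\|G\bar a_j\|\le C/2+O(u_\star+\epsilon)<C$, and hence $\nu_j=0$.

For any column, Lemmas 2 and 4 give $C^2\nu_j=\bar a_j^TS_j(\bar a_j;\bar\Theta)\lesssim n\pi(u_j+\epsilon)$. Boundary columns have $u_j\lesssim\epsilon$ and $|\bar a_{j2}|\lesssim\epsilon$, so they contribute $O(np\pi\epsilon^3)=O(n\epsilon\log n)$ to (6). Special columns contribute $O(ns\pi(u_\star+\epsilon))$. Hence
$$\exp(-\kappa t^2)\lesssim\epsilon\log n+s\pi u_\star.$$
Since $\epsilon\log n=o(d^{-1/4})$,
$$u_\star\gtrsim\min\{1,\exp(-\kappa t^2)/(s\pi)\}\gg\epsilon.\tag{8}$$

*Step 4: entrywise errors.* For a special column, $\|\bar a_j-a_j^*\|\ge u_\star$ and $\Delta_{ij}=\theta_i^{*T}(\bar a_j-a_j^*)+O(\epsilon)$. The vectors $\theta_+$ and $\theta_0$ converge to orthogonal vectors of length $C$. So $|\Delta_{ij}|\gtrsim u_\star$ for all rows in at least one of these two groups. ∎

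### B.3 Proof of part (b)

Run Steps 3–4 from $\bar A$. By Lemmas 3(a) and 4, the resulting factors are within $O(\epsilon)$ of the true ones in every row, with a constant that does not depend on $\kappa'$. They are feasible when $\kappa'$ is large, so
$$\ell(\hat M)\ge\ell(\tilde\Theta\tilde A^T)\ge\ell(\tilde\Theta\bar A^T)\ge\ell(\bar\Theta\bar A^T)=\ell(\hat M).$$
Uniqueness in Steps 3–4 gives $\tilde\Theta=\bar\Theta$ and $\tilde A=\bar A$. Thus $\hat M=\tilde M$, and the bound follows. ∎

## C Proof of Theorem 3 and Corollary 1

### C.1 A fast rate in the cut norm

Let $\|X\|_\square=\max\{|f^TXg|:\|f\|_\infty,\|g\|_\infty\le1\}$. This is equivalent to the cut norm of Frieze and Kannan (1999).

**Lemma 5.** *If $\|M^*\|_{\max}\le\rho<\rho'$, every NBE satisfies $\|\Delta\|_\square\lesssim np/\sqrt d$ and $\|\Delta\|_2=o(\sqrt{np})$.*

*Proof.* For $\|f\|_\infty,\|g\|_\infty\le1$, define $L_{ij}=f_ig_j/b_j''(m^*_{ij})$. Under Assumption 2, $1/b_j''(m)$ is a linear combination of $1$, $\exp(m)$ and $\exp(-m)$, with bounded coefficients depending only on $j$. Expand the exponentials, and use $(\theta^Ta)^k=\langle\theta^{\otimes k},a^{\otimes k}\rangle$ together with $\|PQ^T\|_*\le\|P\|_F\|Q\|_F$. This gives $\|L\|_*\lesssim\sqrt{np}$. Also $\|L\|_{\max}\lesssim1$.

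Since $\|M^*\|_*\le\rho\sqrt{rnp}$, both matrices $M^*\pm c_0L$ are feasible, for a constant $c_0>0$ independent of $f,g$. First-order optimality gives
$$c_0|\langle\nabla\ell(\hat M),L\rangle|\le\langle\nabla\ell(\hat M),\Delta\rangle\le\langle W,\Delta\rangle-c_1\|\Omega\circ\Delta\|_F^2$$
for a constant $c_1>0$. By Lemma 1, $\langle W,\Delta\rangle\le\|W\|_2\|\Delta\|_*\lesssim n\sqrt d$. Hence $|\langle\nabla\ell(\hat M),L\rangle|$ and $\|\Omega\circ\Delta\|_F^2$ are both $O(n\sqrt d)$. Likewise $|\langle W,L\rangle|\lesssim n\sqrt d$. Taylor's theorem gives
$$\langle\nabla\ell(\hat M),L\rangle=\langle W,L\rangle-f^T(\Omega\circ\Delta)g+O(\|\Omega\circ\Delta\|_F^2),$$
so $|f^T(\Omega\circ\Delta)g|\lesssim n\sqrt d$. Moreover, $|f^T(\Omega_0\circ\Delta)g|\le\|\Omega_0\|_2\|\Delta\|_*\lesssim n\sqrt d$. Subtracting and dividing by $\pi$ proves the first claim.

The second follows from the standard inequality
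$$\|\Delta\|_2^4\le\langle\Delta,\Delta\Delta^T\Delta\rangle\le np\,\|\Delta\|_{\max}^3\|\Delta\|_\square.\qquad∎$$

### C.2 Proof of Theorem 3

Lemma 5 applies because $0<\operatorname{logit}q<x_1\le\rho'$. Put $R=\rho'\sqrt{np}$, $N=ns\pi$ and $\tau_0=(1-\beta)\tau$. The choice of $s$ gives
$$N\asymp n\sqrt d,\qquad \sqrt{n\pi}\,R/2=(1+o(1))Nh\tau.\tag{9}$$
Write $X_{\mathcal J}$ for $X$ with the columns outside $\mathcal J$ set to zero.

*Step 1: the available nuclear norm.* Let $P_n=I-\mathbf1\mathbf1^T/n$, and define $P_p$ likewise. By duality with the spectral norm,
$$\|\hat M\|_*\ge|\mathbf1^T\hat M\mathbf1|/\sqrt{np}+\|P_n\hat MP_p\|_*.$$
The first term is $(1/2+o(1))R$ by Lemma 5. Since $P_nM^*=0$,
$$\|\Delta\|_*\le\|P_n\hat MP_p\|_*+2\|\Delta\|_2\le(1/2+o(1))R.\tag{10}$$

*Step 2: a competitor.* Let $m'_{ij}=\bar x+hW_{ij}$ for $j\in\mathcal J$, and $m'_{ij}=m^*_{ij}$ otherwise. An observed entry in $\mathcal J$ has $m'_{ij}=x_{y_{ij}}$, and a missing one has $m'_{ij}=\bar x$. Thus $\|M'\|_{\max}\le\rho'$.

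The matrix $\mathbb EM'$ has rank one. Bernstein's inequality gives $\|W_{\cdot j}\|=(1+O(\epsilon))\tau\sqrt{n\pi}$ for all $j\in\mathcal J$. Hence
$$\|M'\|_*\le\|\mathbb EM'\|_F+h\sum_{j\in\mathcal J}\|W_{\cdot j}\|\le\frac R2\Big(2-\frac1{\log n}+O(\epsilon)\Big)\le R,$$
and $M'$ is feasible.

Its gradient is $\Gamma'=\nabla\ell(M')=W-\beta W_{\mathcal J}$. The centered variable $\langle\Gamma',\mathbb EM'\rangle$ has variance $O(nd)=o(N^2)$, so
$$\langle\Gamma',M'\rangle=(1-\beta)h\|W_{\mathcal J}\|_F^2+o(N)=N\{h\tau\tau_0+o(1)\}.$$
For $b(m)=\log(1+\exp m)$, let $D(m,x)=b(m)-b(x)-b'(x)(m-x)$, and put
$$\bar D=\frac1N\sum_i\sum_{j\in\mathcal J}\omega_{ij}D(\hat m_{ij},m'_{ij})\ge0.$$
From $\ell(\hat M)\ge\ell(M')$ and concavity in the remaining columns,
$$N^{-1}\langle\Gamma',\hat M\rangle\ge h\tau\tau_0+\bar D-o(1).\tag{11}$$

*Step 3: perturbing the gradient.* Let $H=(\Omega_0)_{\mathcal J}$, fix $\lambda\in\mathbb R$, and put $X=\Gamma'+\lambda H$. The entries of $X$ are independent and centered. Their variances are at most $\pi(\tau_0^2+\lambda^2)$ in $\mathcal J$, and at most $\pi v\le\pi\tau_0^2$ elsewhere. Since $s=o(p)$, Lemma 1 and (1) give
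$$\|X\|_2\le\sqrt{n\pi}\,\{(\tau_0^2+\lambda^2)^{1/2}+\xi+o(1)\}.$$
Also $\langle X,M^*\rangle=o(N)$ by Chebyshev's inequality. Combining $\langle X,\hat M\rangle\le\langle X,M^*\rangle+\|X\|_2\|\Delta\|_*$ with (9)–(11) gives
$$\bar D+\lambda N^{-1}\langle H,\hat M\rangle\le h\tau\Big(\frac{\lambda^2}{2\tau_0}+\xi\Big)+o(1).$$
Take $\xi\le1$ and $\lambda=0,\pm\sqrt\xi$. With constants depending only on $q$ and $\beta$,
$$\bar D\lesssim\xi,\qquad N^{-1}|\langle H,\hat M\rangle|\lesssim\sqrt\xi.\tag{12}$$

*Step 4: the bias.* Define
$$\mu_{\rm obs}=\frac1N\sum_i\sum_{j\in\mathcal J}\omega_{ij}\hat m_{ij},\qquad \mu=\frac1{ns}\sum_i\sum_{j\in\mathcal J}\hat m_{ij}.$$
For $x\in\{x_0,x_1\}$, the convex function $D(\cdot,x)$ is quadratic near $x$ and grows at least linearly. So $|m-x|\lesssim D(m,x)+\sqrt{D(m,x)}$ for all real $m$, again with a constant depending only on $q,\beta$.

There are $(1+o(1))N$ observed entries in $\mathcal J$, and $m'_{ij}$ averages $\bar x+o(1)$ over them. By (12) and the Cauchy–Schwarz inequality, $|\mu_{\rm obs}-\bar x|\lesssim\sqrt\xi$. As $\mu_{\rm obs}-\mu=N^{-1}\langle H,\hat M\rangle$, also $|\mu-\bar x|\lesssim\sqrt\xi$. When $\pi\le1/2$, the average of $\hat m_{ij}$ over the missing entries in $\mathcal J$ is $(\mu-\pi\mu_{\rm obs})/(1-\pi)+o(1)$, which obeys the same bound.

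Choose $\xi$ so that these deviations from $\bar x$ are at most $\eta/3$. This proves (2) and its version for missing entries. The errors are bounded, so (2) forces $\gtrsim ns\asymp np/\sqrt d$ of them to exceed $\eta/4$.

*Step 5: truncation.* Let $(\hat\sigma,\hat f,\hat g)$ be the leading singular triple of $\hat M$. The best rank-one approximation is $\hat f\hat f^T\hat M=(\hat M\hat g)(\hat f^T\hat M)/\hat\sigma$. Its entries are bounded, because $\hat\sigma\gtrsim\sqrt{np}$. By Lemma 5 and Wedin's theorem, $\|(I-\hat f\hat f^T)\mathbf1\|=o(\sqrt n)$. Every column of $\hat M$ has norm at most $\rho'\sqrt n$, so truncation changes each column mean by $o(1)$. Thus (2) and its consequences persist. ∎

### C.3 Proof of Corollary 1

In the first setting, take $q=3/4$ and $\beta=1/3$. We may use $v=\exp(-\rho'/2)$, so (1) holds for large $\rho'$.

In the other settings, take $\operatorname{logit}q=\rho'/4$. Choose $\beta$ so small that $(1-\beta)q\ge1/2$, $x_1\le\rho'$ and $b''(\rho'/2)\le(1-\beta)^2\tau^2$. This is possible because $b''(\rho'/2)<b''(\rho'/4)=\tau^2$. Then (1) holds for large $n/p$ in the second setting and for small $v$ in the third. ∎

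## D Proof of Theorem 4

We first show that, for either estimator, the column space of $\hat V_r$ is spanned by a matrix $A$ with bounded rows and
$$\bar e\lesssim d^{-1/2}.\tag{13}$$
For the CJMLE, take $A=\bar A$ from Lemma 4.

For the NBE, let $\hat U_r$ hold the leading $r$ left singular vectors. Lemma 5 gives $\sigma_r(\hat M)\gtrsim\sqrt{np}$. As $\hat M$ has bounded entries, $\|\hat U_r\|_{2\to\infty}\lesssim n^{-1/2}$. From
$$\hat M^T\hat U_r=A^*\Theta^{*T}\hat U_r+\Delta^T\hat U_r$$
and $\|\Delta\|_2=o(\sqrt{np})$, we get $\sigma_r(\Theta^{*T}\hat U_r)\gtrsim\sqrt n$. So $B=\hat U_r(\Theta^{*T}\hat U_r)^{-1}$ has entries $O(1/n)$. Take $A=\hat M^TB=A^*+\Delta^TB$. It has bounded rows and the required column space, and
$$\sum_je_j\lesssim\|\Delta\|_\square/n\lesssim p/\sqrt d.$$
This proves (13).

By Lemma 3(b), Step 2 returns, up to an invertible transformation, loadings with errors $e_j'\lesssim e_j+d^{-1/2}$. By Lemma 3(a), it remains to bound $\max_i(Te')_i$.

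(a) Lemma 4 and $\|T\mathbf1\|_\infty\lesssim1$ give $\max_i(Te')_i\lesssim\epsilon$.

(b) W.h.p. each half has $(1/2+o(1))n$ rows and factor Gram matrix $\Theta^{*T}\Theta^*/2+o(n)$. Each half therefore satisfies Assumption 3, with the same right singular subspace. Lemmas 1–5 use only $p\lesssim n$, so they apply to it. Condition on the split and on the half that determines $e'$. Applying (3) to the other half and using (13) gives $\max_i(Te')_i\lesssim\epsilon$.

(c) Since $\|K\|_{\max}\lesssim\log n$, (13) gives
$$\max_i(Te')_i\lesssim\frac{\log n}{p\pi}\sum_je_j'\lesssim\frac{\log n}{\pi\sqrt d}.\qquad∎$$
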